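\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand\block[1]{\par\smallskip\noindent\textit{#1}}
\newcommand\one{\mathbf 1}
\newcommand\bK{\mathbf K}
\newcommand\b@P{}
\newcommand\bP{\mathbf P}
\newcommand\E{\mathbb E}
\newcommand\eps{\varepsilon}
\newcommand\tk{\tilde\kappa}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\nrm[1]{\lVert #1\rVert}
\DeclareMathOperator\osc{osc}
\DeclareMathOperator\clip{clip}
\DeclareMathOperator\sgn{sgn}
\DeclareMathOperator\logit{logit}
\allowdisplaybreaks

\title{Probability Smoothing is Asymptotically Optimal\\ among Universal Frequency Weightings}
\author{Claude}
\date{Autonomous unpublished manuscript}

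\begin{document}
\maketitle

\begin{abstract}
Many elementary models in data compression predict by letter frequencies with nonnegative weights that depend on time, but not on the data.
We determine which weightings are universal on individual sequences of length $T$, and how well they can adapt.
Call a weighting universal if, for every $0<\gamma<\frac12$, its weighted maximum likelihood estimate has worst-case redundancy $o(T)$ for the class of Bernoulli sources with parameter in $[\gamma,1-\gamma]$.
We prove that a weighting is universal if and only if it is asymptotically equivalent to a network of Probability Smoothing updates.
The weights may vary arbitrarily with time.
We then consider Piecewise Stationary Sources with $S$ segments on a fixed alphabet of size $N$, where $S\to\infty$ and $S/T\to0$.
The least worst-case redundancy of a universal weighting is $(1+o(1))\,\pi\sqrt{(N-1)ST/3}$ nats, and Probability Smoothing tuned to $S/T$ attains it.
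For binary sources and predictions confined to a fixed interval $[\gamma,1-\gamma]$, Probability Smoothing attains the optimal constant among all weightings, universal or not.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
A statistical compressor such as PAQ keeps a small probability estimator, an Elementary Model (EM), for each context.
Since the statistics of real data drift, an EM has to forget.
The common EMs do so by giving each past letter a weight and predicting the weighted relative frequencies.
Sliding windows, periodic resets, count halving and Probability Smoothing (PS) differ only in their weights.

These rules have been analyzed one at a time.
In experiments with Piecewise Stationary Sources (PWSs) with many segments, Mattern \cite{mattern17} found that the rules which age their statistics in small and frequent steps do best, with PS in front.
Upper bounds for single rules cannot explain such a ranking, and they say nothing about weights that nobody has tried.
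We therefore ask two questions about all weightings at once.
Which of them work on every sequence?
Which of them adapts best?

\paragraph{Previous Work.}
The Krichevsky--Trofimov (KT) estimator \cite{kt81} has been combined with resets \cite{shamir99}, and count scaling is analyzed in \cite{howard91,mattern15rfd}.
PS has redundancy $O(S\sqrt T)$ on a binary alphabet \cite{mattern15esp}, where the constant $\pi^2/6$ already appears as the price of a transition.
On a finite alphabet it has redundancy $O(\mathcal C\sqrt{T\log T})$, where $\mathcal C$ is one plus the total variation of the PWS \cite{mattern17}.
In terms of variation the minimax redundancy is of order $\sqrt{\mathcal CT}$ up to logarithmic factors \cite{zhang26}.
In terms of segments, mixtures over partitions attain $O(S\log T)$ or $O(S\log^2T)$ \cite{willems96,ptw13}, but their weights depend on the data.

On the negative side, linear forecasters cannot beat the order $\sqrt T$ for squared loss and bounded variation \cite{baby19}.
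Learners that follow the average over a sliding window can have linear regret in repeated games and with expert advice \cite{zapechelnyuk08,schneider24}.
We know of no earlier characterization of the weightings that avoid this failure, and of no sharp lower bound for arbitrary weights.

Our proofs draw on ideas from other areas.
Hunt's theorem identifies the kernels that obey a maximum principle with potentials of Markov processes \cite{hunt57,dms14}, and related exact matrix inequalities occur in control theory \cite{wb68}.
We show that small redundancy forces an approximate maximum principle, and that this is enough.
Further sources are credited where we use them.

\paragraph{Our Contribution.}
Throughout, weights are nonnegative and independent of the data, but otherwise arbitrary.
A weighting is \emph{universal} if weighted maximum likelihood has sublinear redundancy for each Bernoulli class $[\gamma,1-\gamma]$.

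First, we characterize the universal weightings (Theorem~\ref{thm:universal}).
Up to a vanishing average change of the estimates, they are exactly the \emph{smoothing networks} with vanishing step size.
In such a network each estimate is an average of earlier PS updates, and no update is used much more than once in total.
A universal weighting also has sublinear regret for every continuous proper loss on every finite alphabet.
For windows of a fixed shape the criterion is explicit (Corollary~\ref{cor:shape}).
All log-convex shapes are universal, and no shape of bounded support is.

Second, we find the optimal redundancy with its leading constant, for a fixed alphabet, $S\to\infty$ and $S/T\to0$ (Theorem~\ref{thm:optimal}).
Among universal weightings it is $(1+o(1))\,\pi\sqrt{(N-1)ST/3}$, attained by PS with parameters that depend on $S/T$.
In particular, no data-independent schedule for halving, discounting or resetting KT counts has a smaller constant (Corollary~\ref{cor:scaling}).
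For binary sources and predictions confined to a fixed interval $[\gamma,1-\gamma]$, PS is optimal among \emph{all} weightings.

Sections~\ref{sec:notation} and~\ref{sec:models} fix notation and models.
Section~\ref{sec:universal} proves the characterization, Section~\ref{sec:optimal} proves optimality, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation}
\label{sec:notation}

\paragraph{Alphabet and Distribution.}
Letters come from $\{0,1,\dots,N-1\}$, where $N\geq2$ is fixed.
We write $u$ for the uniform distribution, $e_x$ for the point mass at $x$, $H$ for entropy and $D(\cdot\parallel\cdot)$ for KL divergence.
Logarithms are natural.
For $N=2$ we identify a distribution with the probability of the letter $1$, and $\logit p:=\log\frac p{1-p}$.

\paragraph{Vector and Matrix.}
Inner products and vector norms are \textbf{normalized} by the dimension.
For $y,z\in\mathbb R^T$ we let $\ip yz:=\frac1T\sum_ty_tz_t$, $\nrm y_2^2:=\ip yy$ and $\nrm y_1:=\frac1T\sum_t|y_t|$.
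The all-ones vector is $\one$, and $\one_J$ is the indicator of $J$.
The operations $z_+:=\max(z,0)$ and $\clip_bz:=\min(\max(z,-b),b)$ act entrywise, as do inequalities.
For a square matrix $X$ let
\[
\nrm X_\square:=\max_{y\in[-1,1]^T}\nrm{Xy}_1\qquad\text{and}\qquad\nrm X_F^2:=\sum_{t,s}X_{ts}^2 .
\]

\paragraph{Proper Loss.}
Let $\ell(p,x)$ be a real function of a distribution $p$ and a letter $x$ that is continuous in $p$ on the whole simplex.
Extend it by $\ell(p,r):=\sum_xr(x)\ell(p,x)$.
It is a \emph{continuous proper loss} if
\[
D_q(p):=\ell(q,p)-\ell(p,p)\geq0\qquad\text{for all }p,q .
\]
Then $D_q$ is convex, since $\ell(p,p)=\min_r\ell(r,p)$ is concave.
Let $\osc(\eta)$ be the largest value of $|\ell(p,x)-\ell(r,x)|$ subject to $\nrm{p-r}_\infty\leq\eta$.

\paragraph{Asymptotics.}
A \emph{family} is a sequence of objects whose lengths $T$ tend to infinity, and $o(\cdot)$ refers to this limit.
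Constants in $O(\cdot)$ may depend on $N$ and on the number $\gamma$ introduced below.
We always write $\alpha:=1-\eta$.

\section{The Models}
\label{sec:models}

\paragraph{Weighted Frequencies.}
The following definition covers all rules named in the introduction.

\begin{dfn}
A \emph{weighting} of length $T$ is a nonnegative, strictly lower triangular $T\times T$ matrix $K$ with $K\one\leq\one$.
Its \emph{estimate} in step $t$ of a sequence $x_{1:T}$ is
\[
p_t:=u+\sum_{s<t}K_{ts}(e_{x_s}-u).
\]
\end{dfn}

The weight that no letter receives goes to $u$, which accounts for pseudo-counts.
PS with smoothing rate $\alpha=1-\eta$, share factor $\eps$ and initial distribution $u$, as defined in \cite{mattern17}, is the weighting
\[
K_{ts}=\Bigl(1-\frac{N\eps}{N-1}\Bigr)\,\eta\,\alpha^{t-s-1}\qquad(s<t).
\]

\paragraph{Smoothing Networks.}
PS hands each updated estimate on to the next step.
A network may instead split it among several later steps, much like the mixing of past posteriors in \cite{bw02}.

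\begin{dfn}
Let $0<\eta<1$.
An \emph{$\eta$-network} is a nonnegative, strictly lower triangular $T\times T$ matrix $P$ with row sums at most $1$, column sums at most $1/\alpha$ and total sum at least $(1-\eta^2)T$.
It computes
\[
p_t:=u+\sum_{s<t}P_{ts}(p_s'-u),\qquad p_t':=\alpha p_t+\eta e_{x_t}.
\]
The $p_t$ are the estimates of the weighting $K'$ determined by $K'=P(\alpha K'+\eta I)$.
\end{dfn}

If $\eta^2T\geq1$, then $P_{t+1,t}=1$ defines an $\eta$-network, namely PS with $\eps=0$.

\paragraph{Piecewise Stationary Sources and Redundancy.}
A PWS with at most $S$ segments is a sequence $q_{1:T}$ of distributions that changes at most $S-1$ times.
We consider two ways of coding with a weighting.
In the \emph{direct setting} we code with $p_t$ and compete with all such PWSs:
\[
R(K,S):=\sup_{x_{1:T},\,q_{1:T}}\ \sum_t\log\frac{q_t(x_t)}{p_t(x_t)} .
\]
Pairs in which the PWS has infinite code length are omitted.

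In the \emph{clamped setting} we have $N=2$, and all sources lie in $[\gamma,1-\gamma]$ for a fixed $0<\gamma<\frac12$.
We code with the weighted maximum likelihood estimate in this class.
This is $\hat p_t$, where $\hat p:=\min(\max(p,\gamma),1-\gamma)$.
The code length
\[
\ell_\gamma(p,x):=x\log\frac1{\hat p}+(1-x)\log\frac1{1-\hat p}
\]
is a continuous proper loss and is $\frac1\gamma$-Lipschitz in $p$.
Let $R_\gamma(K,S)$ be the maximum of $\sum_t[\ell_\gamma(p_t,x_t)-\ell_\gamma(q_t,x_t)]$ over binary sequences and PWSs in $[\gamma,1-\gamma]$ with at most $S$ segments.

\begin{dfn}
A family of weightings is \emph{universal} if $R_\gamma(K,1)=o(T)$ for every $0<\gamma<\frac12$.
\end{dfn}

By Pinsker's inequality, each $q\in(\gamma,1-\gamma)$ has a constant $c_q>0$ with
\begin{equation}\label{eq:pinsker}
D(q\parallel\hat p)\geq c_q(p-q)^2\qquad\text{for all }p\in[0,1].
\end{equation}

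\section{Analysis of Universality}
\label{sec:universal}

\paragraph{Outline.}
A progress invariant shows that networks are universal.
For the converse we turn small redundancy into two inequalities for the matrix $K$.
In a limit space these inequalities are exact, and they make the solution $P$ of $K=P(\alpha K+\eta I)$ a positive operator.
Finally we round this operator to a nonnegative matrix.

\paragraph{Progress Invariant.}
The first lemma is a one-step form of the be-the-leader argument \cite{kv05}.

\begin{lem}[Progress Invariant]\label{lem:progress}
For a continuous proper loss, $0<\eta\leq1$ and $p'=\alpha p+\eta e_x$ we have
\[
\eta\,[\ell(p,x)-\ell(q,x)]=\alpha D_q(p)-D_q(p')+D_p(p')\qquad\text{and}\qquad D_p(p')\leq\eta\osc(\eta).
\]
\end{lem}

\begin{proof}
Every $r$ satisfies $\ell(r,p')=\alpha\ell(r,p)+\eta\ell(r,x)$.
Subtracting the case $r=q$ from the case $r=p$ gives the identity.
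Subtracting the case $r=p'$ instead gives $D_p(p')=-\alpha D_{p'}(p)+\eta[\ell(p,x)-\ell(p',x)]$.
\end{proof}

\paragraph{From Redundancy to Positivity.}
We test a weighting on random sequences with prescribed means.

\begin{lem}[Test Inequalities]\label{lem:test}
Suppose $R_\gamma(K,1)=o(T)$ for some $\gamma$.
Then $\nrm{\one-K\one}_2=o(1)$.
Moreover, uniformly in $y\in[-1,1]^T$, the vector $z=Ky$ satisfies
\begin{align}
\ip{z_+}{z_+-2y}&\leq o(1),\label{eq:Q}\\
\ip y{\clip_{1-2\gamma}z}&\geq-o(1).\label{eq:S}
\end{align}
\end{lem}

\begin{proof}
Draw independent letters with a fixed mean $q\in(\gamma,\frac12)$.
By \eqref{eq:pinsker},
\[
R_\gamma(K,1)\geq c_q\sum_t\E(p_t-q)^2=c_q\bigl[q(1-q)\nrm K_F^2+(\tfrac12-q)^2\,T\nrm{\one-K\one}_2^2\bigr].
\]
Hence $\nrm K_F^2=o(T)$ and $\nrm{\one-K\one}_2=o(1)$.

Now take any $q\in[\gamma,1-\gamma]$ and $m\in[0,1]^T$, draw independent letters with means $m_t$, and let $\bar p:=q\one+K(m-q\one)$.
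Then $\sum_t\E(p_t-\bar p_t)^2\leq\nrm K_F^2+T\nrm{\one-K\one}_2^2=o(T)$.
The loss is Lipschitz and $x_t$ is independent of $p_t$, so uniformly in $m$ and $q$
\begin{equation}\label{eq:soft}
\frac1T\sum_t\bigl[\ell_\gamma(\bar p_t,m_t)-\ell_\gamma(q,m_t)\bigr]\leq o(1).
\end{equation}

\block{A test at the boundary.}
Let $q=\gamma$ and $m=\gamma\one+ay$ with $0<a\leq\min(\gamma,1-2\gamma)$.
The clamped value of $\bar p_t$ is $\gamma+a(z_t)_+$.
By Taylor expansion the left side of \eqref{eq:soft} is $\frac{a^2}{2\gamma(1-\gamma)}\ip{z_+}{z_+-2y}+O(a^3)$.
As $a$ can be arbitrarily small, \eqref{eq:Q} follows.

\block{A test at the center.}
Let $q=\frac12$ and $m=(\one+y)/2$.
The clamped value of $\bar p_t$ is $(1+\clip_{1-2\gamma}z_t)/2$.
Code length is convex in the predicted probability, with derivative $-2y_t$ at $\frac12$.
So the left side of \eqref{eq:soft} is at least $-\ip y{\clip_{1-2\gamma}z}$.
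\end{proof}

To make these inequalities exact, fix a nonprincipal ultrafilter on the family.
The ultraproduct of the uniform distributions on $\{1,\dots,T\}$ is a probability space $\Omega$ with the following standard properties \cite{loeb75,es12}.
Each uniformly bounded family of vectors has a limit in $L^\infty(\Omega)$, and each element of $L^\infty(\Omega)$ is such a limit.
Limits commute with continuous entrywise operations.
The integral of a limit is the limit of the averages along the ultrafilter.
An operator is \emph{positive} if it preserves nonnegative functions.

\begin{lem}[Limit Network]\label{lem:limit}
Suppose $R_\gamma(K,1)=o(T)$ for some $\gamma$, and let $0<\eta<1$.
The family induces a bounded operator $\bK$ on $L^2(\Omega)$.
The operator $\bP:=\bK(\alpha\bK+\eta I)^{-1}$ exists, is positive and satisfies $\bP1=1$.
If the family is universal, then also $\alpha\nrm{\bP h}_1\leq\nrm h_1$ for all $h\in L^2(\Omega)$.
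\end{lem}

\begin{proof}
Adding \eqref{eq:Q} for $y$ and $-y$ gives $\nrm{y-Ky}_2^2\leq\nrm y_2^2+o(1)$.
By scaling this holds for every bounded family $y$.
Thus the limit of $Ky$ depends only on the limit of $y$, and the resulting operator extends to $L^2$ with $\nrm{I-\bK}\leq1$.
So $\alpha\bK+\eta I=I-\alpha(I-\bK)$ is invertible.
From $\bK1=1$ we get $\bP1=1$.

Given $h$, write $h=\alpha z+\eta y$ with $z=\bK y=\bP h$.
By scaling and continuity, \eqref{eq:Q} gives $\ip{z_+}y\geq0$.
Hence $\alpha\nrm{z_+}_2^2\leq\ip{z_+}h$, and $h\leq0$ implies $z\leq0$.

If the family is universal, then \eqref{eq:S} likewise gives $\ip y{\clip_bz}\geq0$ for all $b>0$.
Dividing by $b$ and letting $b\to0$ yields $\ip y{\sgn z}\geq0$.
Hence $\alpha\nrm z_1\leq\ip h{\sgn z}\leq\nrm h_1$.
\end{proof}

\paragraph{Rounding.}
The next proof follows the duality approach to dense model theorems \cite{gowers10}.

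\begin{lem}[Rounding]\label{lem:round}
For all $B,\delta>0$ there is $\xi>0$, independent of $T$, with the following property.
Let $X$ be strictly lower triangular with $\sum_{t,s}|X_{ts}|\leq BT$ and $\ip f{Xh}\geq-\xi$ for all $f,h\in\{0,1\}^T$.
Then some nonnegative, strictly lower triangular $P$ has $\nrm{X-P}_\square\leq\delta$.
\end{lem}

\begin{proof}
Pair matrices by $(X,\Psi):=\frac1T\sum X_{ts}\Psi_{ts}$.
The unit ball dual to $\nrm\cdot_\square$ is the convex hull of the matrices $fh^\top$ with $f,h\in\{\pm1\}^T$.
If no $P$ exists, separation gives a $\Psi=\E[fh^\top]$ in this ball with $\Psi_{ts}\geq0$ for $s<t$ and $(X,\Psi)<-\delta$.

Let $\Psi'$ be the average of $k$ independent copies of $fh^\top$.
For $s<t$ we have $\E|(\Psi'_{ts})_+-\Psi_{ts}|\leq\E|\Psi'_{ts}-\Psi_{ts}|\leq k^{-1/2}$.
The sampled signs split the matrix into at most $4^k$ combinatorial rectangles.
On each of them $\Psi'_+$ is a constant in $[0,1]$, so $(X,\Psi'_+)\geq-4^k\xi$.
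Therefore $(X,\Psi)\geq-4^k\xi-Bk^{-1/2}$.
This is a contradiction if $k$ is large and then $\xi$ is small.
\end{proof}

\paragraph{The Characterization.}
The four lemmas combine to our first main result.

\begin{thm}[Universal Weightings]\label{thm:universal}
For a family of weightings $K$ the following are equivalent.
\begin{enumerate}
\item[(i)] The family is universal.
\item[(ii)] For all large $T$ there are $\eta$-networks, with $\eta=o(1)$, whose weightings $K'$ satisfy $\nrm{K-K'}_\square=o(1)$.
\item[(iii)] For every finite alphabet and every continuous proper loss,
\[
\max_{x_{1:T},\,q}\ \sum_t[\ell(p_t,x_t)-\ell(q,x_t)]\leq o(T).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Since $\ell_\gamma$ is a continuous proper loss, (iii) implies (i).

\block{From (ii) to (iii).}
In a network, convexity gives $D_q(p_t)\leq\sum_sP_{ts}D_q(p'_s)+(1-(P\one)_t)D_q(u)$.
The bounds on the column sums and the total sum then give
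\[
\alpha\sum_tD_q(p_t)\leq\sum_sD_q(p_s')+\eta^2TD_q(u).
\]
By Lemma~\ref{lem:progress} the regret of the network is at most $T(\osc(\eta)+\eta D_q(u))=o(T)$.
On every sequence, each coordinate of the estimates of $K$ and $K'$ differs by at most $\nrm{K-K'}_\square$ on average.
Uniform continuity of the loss gives (iii).

\block{From (i) to (ii).}
By a diagonal argument it suffices to fix $\eta$ and to find, for all large $T$, an $\eta$-network with $\nrm{K-K'}_\square\leq\eta$.
Suppose that this fails on a subfamily, and apply Lemma~\ref{lem:limit} to that subfamily.
All limits below are along the ultrafilter.
Choose $k$ with $2\alpha^k<\eta/2$, and then $\delta>0$ with $6k\delta<\eta/2$ and $6\delta<\eta^2$.

\block{A positive polynomial in $K$.}
As $\bP$ is positive and fixes $1$, it is a contraction of $L^\infty$.
There we have $\bK=\eta\bP(I-\alpha\bP)^{-1}$, and so
\[
\Bigl(\frac\alpha\eta\bK\Bigr)^i=\sum_{j\geq1}\binom{j-1}{i-1}\alpha^j\bP^j\qquad(i\geq1).
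\]
These binomial coefficients span all polynomials in $j$.
Hence, for every real polynomial $v$, the positive operator $\sum_{j\geq1}v(j)^2\alpha^j\bP^j$ equals $Q(\bK)$ for a polynomial $Q$ with $Q(0)=0$.
Polynomials are dense in the $L^2$ space of the weights $(\alpha^j)_{j\geq1}$, because these weights have an exponential moment.
Taking $v$ close to $\alpha^{-1/2}\one_{\{1\}}$ in that space, we get $\sum_j|v(j)^2\alpha^j-\one_{\{1\}}(j)|\leq\delta$.
Then $\nrm{Q(\bK)h-\bP h}_\infty\leq\delta\nrm h_\infty$.

\block{A network.}
The matrices $X:=Q(K)$ are strictly lower triangular and have bounded absolute row sums.
Since $Q(\bK)$ is positive, the minimum of $\ip f{Xh}$ over $f,h\in\{0,1\}^T$ has limit $0$.
On a set of indices in the ultrafilter, Lemma~\ref{lem:round} thus gives nonnegative matrices $P$ with $\nrm{X-P}_\square\leq\delta$.

We have $\lim\nrm{P\one-\one}_1\leq2\delta$.
If $h$ indicates the columns of $P$ whose sum exceeds $1/\alpha$, then $\lim[\ip\one{Ph}-\nrm h_1/\alpha]\leq2\delta$ by the last claim of Lemma~\ref{lem:limit}.
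Scale down the rows with sum above $1$, and then the columns with sum above $1/\alpha$, until they meet these bounds.
This removes total mass at most $(4\delta+o(1))T$.
The new matrix $P$ satisfies
\begin{equation}\label{eq:close}
\nrm{\lim Ph-\bP\lim h}_1\leq6\delta\qquad\text{for every family }h\in[-1,1]^T .
\end{equation}
Taking $h=\one$ shows that $P$ is an $\eta$-network on a set of indices in the ultrafilter.

\block{Comparing the weightings.}
Let $y$ attain $\nrm{K'-K}_\square$.
Put $\Delta:=(K'-K)y$ and $w:=P(\alpha Ky+\eta y)-Ky$.
By \eqref{eq:close} and the definition of $\bP$ we have $\lim\nrm w_1\leq6\delta$.
Also $\Delta=w+\alpha P\Delta$, so
\[
\Delta=\sum_{0\leq j<k}(\alpha P)^jw+(\alpha P)^k\Delta .
\]
The matrix $\alpha P$ has column sums at most $1$ and row sums at most $\alpha$, and $\nrm\Delta_\infty\leq2$.
Hence $\lim\nrm\Delta_1\leq6k\delta+2\alpha^k<\eta$, a contradiction.
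\end{proof}

\paragraph{Windows of a Fixed Shape.}
Let $\varphi$ be a probability density on $(0,\infty)$ and put $\varphi^{[n]}_j:=\int_{(j-1)/n}^{j/n}\varphi$ for $j\geq1$.
The window of \emph{shape} $\varphi$ and \emph{width} $n$ is the weighting $K_{ts}=\varphi^{[n]}_{t-s}$.
The density is \emph{geometrically infinitely divisible} \cite{kmm85} if for every $0<\eta<1$ there is a probability measure $\nu$ with
\begin{equation}\label{eq:gid}
\varphi=\sum_{j\geq1}\eta\,\alpha^{j-1}\nu^{*j}.
\end{equation}

\begin{cor}\label{cor:shape}
Consider windows of shape $\varphi$ with $n\to\infty$ and $n/T\to0$.
If $\varphi$ is geometrically infinitely divisible, then they are universal.
Otherwise $\liminf R_\gamma(K,1)/T>0$ for every $0<\gamma<\frac12$.
\end{cor}

\begin{proof}
Assume \eqref{eq:gid}.
Since $\eta\nu\leq\varphi$, the measure $\nu$ has a density on $(0,\infty)$.
For large $T$, the matrix $P_{ts}=\nu^{[n]}_{t-s}$ is an $\eta$-network.
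For integrable $f,g$ we have $\sum_j|(f*g)^{[n]}_j-(f^{[n]}*g^{[n]})_j|\to0$.
This is clear for continuous functions of compact support and extends by density.
So \eqref{eq:gid} gives $\nrm{K-K'}_\square=o(1)$ for each fixed $\eta$, which yields (ii).

Conversely, let $R_\gamma(K,1)=o(T)$ on a subfamily, and apply Lemma~\ref{lem:limit}.
The limit $y^\xi$ of the vectors $(e^{i\xi t/n})_t$ is an eigenfunction of $\bK$ with eigenvalue $F(\xi):=\int e^{-i\xi v}\varphi(v)\,dv$.
So it is an eigenfunction of $\bP$ with eigenvalue $G(\xi)$, where $G:=F/(\alpha F+\eta)$.
Apply $\bP$ to $|\sum_jc_jy^{\xi_j}|^2$.
By positivity, the negative part of the real trigonometric polynomial
\[
v\mapsto\sum_{j,l}c_j\bar c_l\,G(\xi_j-\xi_l)\,e^{i(\xi_j-\xi_l)v}
\]
has mean zero.
Being almost periodic, it vanishes everywhere.
Taking $v=0$ shows that $G$ is positive definite.
It is continuous with $G(0)=1$, so by Bochner's theorem it is the transform of a probability measure $\nu$.
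Now $F=\eta G/(1-\alpha G)$ is \eqref{eq:gid}.
\end{proof}

\paragraph{Discussion.}
Equation \eqref{eq:gid} forces $\int e^{cv}\varphi(v)\,dv=\infty$ for large $c$.
So rectangular, triangular and Gaussian windows all have linear redundancy in the clamped setting, and no taper of bounded support repairs this.
In contrast, every log-convex density on $(0,\infty)$ is compound-exponential \cite[Chapter~III]{svh04}.
This means that its Laplace transform is $1/(1+\Psi)$ for a Bernstein function $\Psi$.
Then $1/(1+\eta\Psi)$ is the transform of a suitable $\nu$.
Thus mixtures of exponential windows are universal, and so are power-law windows proportional to $(1+v)^{-a}$ with $a>1$.

\section{Analysis of Adaptivity}
\label{sec:optimal}

\paragraph{Outline.}
We first show that PS pays about $(N-1)\eta/2$ per letter and a constant times $1/\eta$ per segment.
For the lower bound we cut time into blocks and assign each block a \emph{gain}, which measures how strongly the weighting reacts there.
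Negatively correlated letters turn gain into redundancy.
The test inequality \eqref{eq:Q} shows that a weighting of given gain cannot forget faster than exponentially.
Together these facts reproduce the tradeoff of PS.

The price of a segment involves
\[
\psi(g):=\log\frac{1-\gamma}{1-\hat g}\qquad\text{and}\qquad Z_\gamma:=\int_\gamma^1\frac{\psi(g)}g\,dg=\int_\gamma^{1-\gamma}\frac{\log(1/g)}{1-g}\,dg .
\]
The function $\psi$ is nondecreasing and $\frac1\gamma$-Lipschitz, vanishes for $g\leq\gamma$, and is at most $\log\frac1\gamma$.
As $\gamma\to0$ we have $Z_\gamma\to\pi^2/6$.

\paragraph{The Redundancy of PS.}
If $f$ is concave on $[0,1]$ with $f(0)=0$, then $f(v)/v$ is nonincreasing.
Splitting the integral at the points $\alpha^iz$ gives, for $0\leq z\leq1$,
\begin{equation}\label{eq:riemann}
f(\alpha^kz)+\eta\sum_{0\leq i<k}f(\alpha^iz)\leq\int_0^z\frac{f(v)}v\,dv .
\end{equation}

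\begin{prp}\label{prp:ps}
Let $K$ be PS with smoothing rate $\alpha=1-\eta\in(0,1)$ and share factor $\eps$.
\begin{enumerate}
\item[(a)] If $\eps=0$, then $\displaystyle R_\gamma(K,S)\leq\frac{Z_\gamma S}\eta+\frac{\eta T}2\Bigl(1+\frac{3\eta}{\gamma^2}\Bigr)$.
\item[(b)] If $\displaystyle\eps=\frac{(N-1)\eta}{2\alpha+N\eta}$, then $\displaystyle R(K,S)\leq\frac{\pi^2S}{6\eta}+\frac{(N-1)\eta T}{2\alpha}+\frac N2\log2$.
\end{enumerate}
\end{prp}

\begin{proof}
For (a) we sum the identity of Lemma~\ref{lem:progress} for $\ell_\gamma$ and divide by $\eta$.
Here $D_q'(v)=\logit\hat v-\logit\hat q$.

\block{(a), one segment.}
Consider a segment of length $k$ with parameter $q$.
Let $r_0$ be the estimate at its start, and let $r_1,\dots,r_k$ be the updates.
By symmetry assume $r_0\geq q$.
The function $f(v):=-D_q(\max(v,q))$ is concave and nonincreasing, and $r_i\geq\alpha^ir_0$.
So $-D_q(r_i)\leq f(\alpha^ir_0)$, and \eqref{eq:riemann} gives
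\begin{align*}
\sum_{i<k}[\alpha D_q(r_i)-D_q(r_{i+1})]&=D_q(r_0)-\eta\sum_{i<k}D_q(r_i)-D_q(r_k)\\
&\leq\int_q^{r_0}\frac{vD_q'(v)-D_q(v)}v\,dv\leq Z_\gamma .
\end{align*}
The last step uses $vD_q'(v)-D_q(v)=\ell_\gamma(v,0)-\ell_\gamma(q,0)\leq\psi(v)$.

\block{(a), the remaining terms.}
The function $w(v):=1/(\hat v(1-\hat v))$ is $\gamma^{-2}$-Lipschitz, and $w_1(v):=(1-2v)w(v)$ is $3\gamma^{-2}$-Lipschitz.
We have $(x-p)^2=p(1-p)+(1-2p)(x-p)$ and $p(1-p)w(p)\leq1$.
Hence
\begin{align*}
D_{p_t}(p_{t+1})&\leq\frac{\eta^2}2\Bigl[(x_t-p_t)^2w(p_t)+\frac\eta{\gamma^2}\Bigr]\leq\frac{\eta^2}2\Bigl[1+\frac\eta{\gamma^2}+w_1(p_t)(x_t-p_t)\Bigr]\\
&\leq\frac{\eta^2}2\Bigl[1+\frac{3\eta}{\gamma^2}+\frac1\eta\int_{p_t}^{p_{t+1}}w_1\Bigr].
\end{align*}
The integrals sum to $\int_{1/2}^{p_{T+1}}w_1\leq0$.
This proves (a).

\block{(b), one step.}
Let $r$ be the estimate of PS with share factor $0$, and let $r'=\alpha r+\eta e_x$ be its update.
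Put $c:=\frac\alpha\eta r$ and $c':=c+e_x=\frac1\eta r'$.
With the stated share factor PS predicts $p(x)=(c(x)+\frac12)/(\frac\alpha\eta+\frac N2)$, the KT estimate for the counts $c$.

Let $g(v):=\log\Gamma(v+\frac12)-v\log v+v$ and $G(c):=\sum_xg(c(x))$.
By the standard inequality $(\log\Gamma)'(v+\frac12)>\log v$ and Stirling's formula, $g$ increases from $\frac12\log\pi$ to $\frac12\log2\pi$.
From $\Gamma(v+\frac32)=(v+\frac12)\Gamma(v+\frac12)$ we get
\[
\log\frac1{p(x)}=\frac{H(r')-\alpha H(r)}\eta+G(c)-G(c')+\log\Bigl(1+\frac{(N-2)\eta}2\Bigr)+\Bigl[1-\frac\alpha\eta\log\Bigl(1+\frac\eta\alpha\Bigr)\Bigr].
\]
The last two terms are at most $\frac{(N-2)\eta}2+\frac\eta{2\alpha}\leq\frac{(N-1)\eta}{2\alpha}$ together.
The next step has counts $\alpha c'$, and $G(\alpha c')\leq G(c')$.
So the terms $G(c)-G(c')$ sum to at most $\frac N2\log2$.

\block{(b), one segment.}
Let a segment have distribution $q$, letters $y_{1:k}$ and share-free estimates $r_0,\dots,r_k$.
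Put $M_0:=H(r_0)$ and $M_i:=\alpha M_{i-1}+\eta\log(1/q(y_i))$.
The distribution $r_i$ mixes $r_0$, with weight $\alpha^i$, and the weighted frequencies of $y_{1:i}$.
The entropy of the latter is at most their cross entropy with $q$.
So $H(r_i)\leq M_i+H_2(\alpha^i)$, where $H_2$ is the binary entropy function.
With \eqref{eq:riemann} and $\int_0^1H_2(v)\,dv/v=\pi^2/6$ we obtain
\[
\sum_{i=1}^k[H(r_i)-\alpha H(r_{i-1})]\leq\eta\sum_{i=1}^k\log\frac1{q(y_i)}+\frac{\pi^2}6 .
\]
Summing over the segments proves (b).
\end{proof}

\paragraph{Two Random Inputs.}
We treat both settings together.
Let $R^*$ denote $R(K,S)$ in the direct setting and $R_\gamma(K,S)$ in the clamped setting.
In the direct setting $\gamma$ is an arbitrary constant in $(0,\frac12)$.
Let $\tau_t(k):=1-\sum_{s\geq t-k}K_{ts}$ be the weight that step $t$ does not give to the last $k$ letters.

\begin{lem}[Variance and Tail]\label{lem:tail}
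If $S\geq2$ and $1\leq k\leq T/S$, then $\nrm K_F^2=O(R^*)$ and $\nrm{\tau(k)}_2^2=O(R^*/(Sk))$.
\end{lem}

\begin{proof}
Let $M:=\lceil T/(S-1)\rceil\leq3T/S$.
Start a new segment at every time in a uniformly random residue class modulo $M$.
Use only the letters $0$ and $1$.
Give the segments independent uniform parameters from $\{\frac12\pm a\}$, where $a:=(\frac12-\gamma)/2$, and draw the letters accordingly.
By Pinsker's inequality or \eqref{eq:pinsker}, $\sum_t\E(p_t(1)-q_t(1))^2=O(R^*)$.

Given the parameters, $p_t(1)$ has variance at least $\frac3{16}\sum_sK_{ts}^2$.
This proves the first claim.
With probability at least $k/M$, the segment of $t$ has fewer than $k$ letters before $t$.
For such a partition, the conditional means of $q_t(1)-p_t(1)$ given the two values of $q_t(1)$ differ by at least $2a\tau_t(k)$.
So the mean square is at least $a^2\tau_t(k)^2$, which proves the second claim.
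\end{proof}

A \emph{block} is an interval $I$ of $L$ time steps.
The principal submatrix $K_I$ is a weighting of length $L$.
For any weighting $A$ of length $L$ we define its \emph{gain}
\[
\Lambda(A):=\max\sum_J\kappa_J,\qquad\text{where}\quad\kappa_J:=\frac2{|J|}\sum_{t,s\in J}A_{ts}.
\]
The maximum is over collections of disjoint sets $J$, each of size at least $\sqrt L$.

\begin{lem}[Price of Gain]\label{lem:noise}
Fix $\delta>0$ and a distribution $q$ with positive rational entries, where $\gamma<q<1-\gamma$ in the clamped setting.
For every block $I$ and every choice of the earlier letters, there are random letters on $I$ whose expected redundancy with respect to $q$ is at least
\[
\frac{(N-1)\Lambda(K_I)}{2(1+\delta)}-o(1).
\]
Here $o(1)$ refers to $L\to\infty$ and is uniform in $K$, $I$ and the earlier letters.
\end{lem}

\begin{proof}
For each $J$ in a maximizing collection take an urn of $M_J$ letters with proportions exactly $q$, where $(1+\frac\delta2)|J|\leq M_J\leq(1+\delta)|J|$.
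Draw the letters on $J$ from this urn without replacement.
Draw the other letters independently from $q$.
Let $\rho_t$ be the redundancy in step $t$ and put $\rho_t':=1-p_t(x_t)/q(x_t)$.

The estimate $p_t$ is a convex combination of $u$ and the $e_{x_s}$.
For each such term $r$ we have $\E[r(x_t)/q(x_t)]=1$, unless $r=e_{x_s}$ with $s$ and $t$ in the same set $J$.
In that case the expectation is $\sum_x\frac{M_Jq(x)-1}{M_J-1}=1-\frac{N-1}{M_J-1}$.
Hence
\[
\sum_{t\in I}\E\rho_t'=\sum_J\frac{N-1}{M_J-1}\cdot\frac{|J|\kappa_J}2\geq\frac{(N-1)\Lambda(K_I)}{2(1+\delta)} .
\]
In the direct setting $\rho_t\geq\rho_t'$, and we are done.

In the clamped setting let $\mu_t:=\E[x_t\mid x_{<t}]$.
Then
\[
\E[\rho_t-\rho_t'\mid x_{<t}]=D(q\parallel\hat p_t)-(\mu_t-q)\Bigl[\logit\hat p_t-\logit q-\frac{p_t-q}{q(1-q)}\Bigr].
\]
The bracket has absolute value at most $C_q(p_t-q)^2$ for a constant $C_q$.
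By \eqref{eq:pinsker} the right side is nonnegative when $|\mu_t-q|\leq c:=c_q/C_q$, and it is always at least $-C_q$.
Outside the sets $J$ we have $\mu_t=q$.
Inside, $\mu_t$ is the mean of the remaining letters, a uniformly random subset of the urn of size at least $\delta\sqrt L/2$.
Hoeffding's inequality for sampling without replacement \cite{hoeffding63} gives $\Pr(|\mu_t-q|>c)\leq2e^{-c^2\delta\sqrt L}=o(1/L)$.
\end{proof}

\paragraph{A Speed Limit for Forgetting.}
Let $A$ be a weighting of length $L$.
For $0\leq s\leq L$ its \emph{step response} $g_s(t):=1-\sum_{r>s}A_{tr}$ is the weight that step $t$ does not give to letters after $s$.
Its \emph{defect} is
\[
\omega(A):=\max\bigl\{\ip{z_+}{z_+-2y}\ :\ y\in[-1,1]^L,\ b\in[-1,0],\ z=b\one+A(y-b\one)\bigr\}\geq0 .
\]
This measures the violation of \eqref{eq:Q} on a block that follows a long constant input $b$.

The next lemma is the core of the lower bound.
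Its first step resembles a level set argument of Grigor'yan and Verbitsky \cite{gv20}.
Its third step is modeled on resolvent bounds for dissipative Volterra operators \cite{gk70}.

\begin{lem}[Speed Limit]\label{lem:speed}
Let $\sigma:=\log\frac1\gamma$, $B\geq1$ and $\delta>0$.
There are $\omega_0>0$ and $L_0$ with the following property.
If $A$ has length $L\geq L_0$, $\nrm A_F^2\leq B$, $\Lambda(A)\leq B$ and $\omega(A)\leq\omega_0$, then some $s$ satisfies
\[
\frac1L\sum_{t>s}\psi(g_s(t))\geq\frac{Z_\gamma}{\Lambda(A)+1+\sigma}-\delta .
\]
\end{lem}

\begin{proof}
Choose $\xi>0$ with $4\xi\sigma\leq\min(\delta,Z_\gamma)$.
Then choose, in this order, a large $\theta$, a large integer $m$, a small $\beta$, a small $\omega_0$ and a large $L_0$.
The requirements appear below, and none depends on $A$.

\block{Step 1: a maximum principle.}
Fix $s$, and write $g=g_s$ and $\tilde g:=\max(g,\gamma)$.
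Let $f=f_s:=\tilde g^{-\theta}-1$.
For $t\leq s$ we have $g(t)=1$ and $f(t)=0$.

For $c\in[\gamma,1]$ use the test $b=c-1$ and
\[
y_t=\begin{cases}c-1,&\text{if }t\leq s,\\ c,&\text{if }t>s\text{ and }g(t)\geq c,\\ 0,&\text{if }g(t)<c.\end{cases}
\]
Then $z=c-g-cA\one_{\{g<c\}}$.
So $z_t\leq0$ wherever $y_t\neq0$, and therefore $\nrm{z_+}_2^2\leq\omega_0$.
Moreover,
\[
A\one_{\{g<c\}}\geq(1-\tilde g/c)_+-z_+/c .
\]
Integrate this over $c\in[\gamma,1]$ against $\theta c^{-\theta-1}dc$.
The left side becomes $Af$.
The first term on the right becomes $\frac{\tilde g^{-\theta}+\theta\tilde g}{\theta+1}-1$.
Thus
\begin{equation}\label{eq:sub}
f\leq(\theta+1)(Af+\one+\rho)
\end{equation}
for a vector $\rho\geq0$ with $\nrm\rho_2\leq\gamma^{-\theta-1}\sqrt{\omega_0}\leq1$.

\block{Step 2: a partition.}
Cut the block at $0=s_0<\dots<s_m=L$ into \emph{cells} $(s_{i-1},s_i]$ of length at most $2L/m$.
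Split each cell into \emph{parts} according to the integers $\lfloor f_{s_a}(t)\rfloor$, $0\leq a\leq m$.
The number of parts is bounded in terms of $\gamma,\theta,m$.
Call a part \emph{large} if it has at least $\beta L$ elements, where $\beta$ is so small that the other parts cover at most $L/\sqrt m$ steps.
We may assume $\beta L\geq\sqrt L$ and $2\omega_0\leq\beta^2$.

For a large part put $\chi_J:=\one_J/\nrm{\one_J}_2$ and $\tk_J:=\kappa_J+2\omega_0/\beta$.
Then $\kappa_J=2\ip{\chi_J}{A\chi_J}$ and $\sum_J\tk_J\leq\Lambda(A)+1\leq2B$.
Adding the tests $\pm y$ with $b=0$ and scaling shows $\ip y{Ay}\geq-\omega_0\nrm y_\infty^2$ for all $y$.
Apply this to $y=\tk_J^{-1/2}\chi_J-\tk_{J'}^{-1/2}\chi_{J'}$, for which $\nrm y_\infty^2\leq(\tk_J^{-1}+\tk_{J'}^{-1})/\beta$.
As $A$ is nonnegative, we obtain
\begin{equation}\label{eq:psd}
\ip{\chi_J}{A\chi_{J'}}\leq\sqrt{\tk_J\tk_{J'}}
\end{equation}
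for distinct large parts.
For $J=J'$ the inequality is trivial.

Discard the parts that are not large.
Also discard every cell whose large parts have total $\tk$ above $m^{-1/2}$.
There are at most $2B\sqrt m$ such cells, so the discarded set $Y$ has $|Y|\leq5BL/\sqrt m\leq\xi L$.
From now on $J$ and $J'$ range over the remaining parts.
Let $k_i\leq m^{-1/2}\leq\xi$ be their total $\tk$ in cell $i$.
Put $\lambda_i:=k_1+\dots+k_i$, and write $\lambda(t):=\lambda_i$ for $t$ in cell $i$.

\block{Step 3: at most exponential decay.}
Fix $a$ and take $s=s_a$ in Step~1.
Let $f_J:=\ip f{\chi_J}$.
Since $f$ varies by less than $1$ on each part, $f\leq\sum_Jf_J\chi_J+\one+f\one_Y$.
For large $m$ we have $\nrm{A(f\one_Y)}_2\leq\sqrt B\,\gamma^{-\theta}\sqrt{|Y|/L}\leq1$.
So \eqref{eq:sub} gives
\[
f\leq(\theta+1)\Bigl(\sum_{J'}f_{J'}A\chi_{J'}+w\Bigr)\qquad\text{with }w\geq0\text{ and }\nrm w_2\leq4 .
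\]
Let $w_J:=\ip w{\chi_J}$, so that $\sum_Jw_J^2\leq16$.
Let $U_i$ be the sum of $\sqrt{\tk_J}f_J$ over the parts in the first $i$ cells; then $U_a=0$.
As $A$ is lower triangular, \eqref{eq:psd} gives
\begin{equation}\label{eq:gronwall}
f_J\leq(\theta+1)\bigl(\sqrt{\tk_J}\,U_i+w_J\bigr)\qquad\text{for }J\text{ in cell }i .
\end{equation}
Multiply by $\sqrt{\tk_J}$ and sum over the cell.
For large $m$ we have $1-(\theta+1)k_i\geq e^{-(\theta+2)k_i}$, and hence
\[
U_i\leq e^{(\theta+2)k_i}\Bigl(U_{i-1}+(\theta+1)\sum_{J\text{ in cell }i}\sqrt{\tk_J}\,w_J\Bigr).
\]
By induction and the Cauchy--Schwarz inequality, $U_i\leq4\sqrt{2B}\,(\theta+1)\,e^{(\theta+2)(\lambda_i-\lambda_a)}$ for $i\geq a$.
Insert this into \eqref{eq:gronwall}, multiply by $\nrm{\one_J}_2\,e^{-(\theta+2)(\lambda_i-\lambda_a)}$ and sum over the parts after $s_a$.
Using Cauchy--Schwarz again and $\tilde g^{-\theta}=f+1$, we find
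\[
\frac1L\sum_{t>s_a,\ t\notin Y}\tilde g(t)^{-\theta}e^{-(\theta+2)(\lambda(t)-\lambda_a)}\leq8B(\theta+1)^2+4(\theta+1)+1\leq13B(\theta+1)^2 .
\]
If $\tilde g(t)<e^{-(\lambda(t)-\lambda_a)-\xi}$, then the summand for $t$ is at least $e^{\theta\xi-4B}$.
For large $\theta$ there are therefore at most $\xi L$ such steps outside $Y$.
Since $\psi(g)=\psi(\tilde g)$, we conclude that
\begin{equation}\label{eq:decay}
\psi(g_{s_a}(t))\geq\psi\bigl(e^{-(\lambda(t)-\lambda_a)-\xi}\bigr)\qquad\text{for all but at most }2\xi L\text{ steps }t>s_a .
\end{equation}

\block{Step 4: the choice of $s$.}
Draw $v$ uniformly from $[-\sigma,\lambda_m]$, and let $a\geq0$ be minimal with $\lambda_a\geq v$.
Either $a=0$ or $\lambda_a<v+\xi$.
In both cases, every $t$ with $\lambda(t)-v\geq\xi$ lies after $s_a$.
For each $t$, the values of $\lambda(t)-v$ cover $[0,\sigma]$.
So by \eqref{eq:decay} the expectation of $\frac1L\sum_{t>s_a}\psi(g_{s_a}(t))$ is at least
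\[
\frac1{\lambda_m+\sigma}\int_{2\xi}^\infty\psi(e^{-r})\,dr-2\xi\sigma\geq\frac{Z_\gamma-2\xi\sigma}{\Lambda(A)+1+\sigma}-2\xi\sigma\geq\frac{Z_\gamma}{\Lambda(A)+1+\sigma}-\delta .\qedhere
\]
\end{proof}

\paragraph{The Optimal Redundancy.}
We now assemble one input that pays both prices.

\begin{thm}[Optimality of PS]\label{thm:optimal}
Let $S\to\infty$ and $S/T\to0$.
The weightings below may depend on $S$ and $T$.
\begin{enumerate}
\item[(a)] Fix $0<\gamma<\frac12$.
Every family of weightings satisfies
\[
R_\gamma(K,S)\geq(1-o(1))\sqrt{2Z_\gamma ST}.
\]
PS with $\eta=\sqrt{2Z_\gamma S/T}$ and $\eps=0$ attains this bound up to a factor $1+o(1)$.
\item[(b)] Fix $N\geq2$.
Every universal family of weightings satisfies
\[
R(K,S)\geq(1-o(1))\,\pi\sqrt{(N-1)ST/3}.
\]
PS with $\eta=\pi\sqrt{S/(3(N-1)T)}$ and $\eps=(N-1)\eta/(2\alpha+N\eta)$ is universal and attains this bound up to a factor $1+o(1)$.
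\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds follow from Proposition~\ref{prp:ps}.
In (b) we have $\eta\to0$ and $\eta^2T\to\infty$, and the share factor changes $K$ by $O(\eta)$ in $\nrm\cdot_\square$.
So PS is universal by Theorem~\ref{thm:universal}.

We prove $R^*\geq(1-o(1))\sqrt{2(N-1)Z_\gamma ST}$ in both settings.
This is (a), and it gives (b) as $\gamma\to0$.
It suffices to treat subfamilies with $R^*\leq\sqrt{2(N-1)Z_\gamma ST}$.
Then $R_\gamma(K,1)=o(T)$, by this bound in (a) and by universality in (b).
So \eqref{eq:Q} holds.

Fix a small $\delta>0$ and put $L:=\lceil\sqrt{T/S}/\delta\rceil$.
Cut time into $W:=\lfloor T/L\rfloor$ blocks and a remainder.
We have
\[
L\to\infty,\qquad W\sim\delta\sqrt{ST},\qquad SL\sim\sqrt{ST}/\delta,\qquad S=o(W).
\]
For every fixed integer $j\geq1$, Lemma~\ref{lem:tail} gives $\limsup\nrm{\tau(jL)}_1=O(j^{-1/2})$.

\block{Most blocks have a small defect.}
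Consider the blocks whose indices lie in one residue class modulo $j+1$.
Define $y\in[-1,1]^T$ as follows.
On each of these blocks use a vector that attains $\omega(K_I)$.
On the $j$ blocks before it, as far as they exist, use the matching constant $b$.
Elsewhere use $0$.

Outside the chosen blocks $y_t\leq0$, so the summands of \eqref{eq:Q} are nonnegative there.
Inside, $(Ky)_t$ differs by at most $2\tau_t(jL)$ from the value $z_t$ in the definition of the defect.
The summand is $4$-Lipschitz in $z_t$.
Adding \eqref{eq:Q} over the $j+1$ classes gives
\[
\frac LT\sum_I\omega(K_I)\leq o(1)+8\nrm{\tau(jL)}_1 .
\]
As $j$ is arbitrary, the average defect tends to $0$.

\block{Good blocks.}
By Lemma~\ref{lem:tail}, $\sum_I\nrm{K_I}_F^2=O(R^*)$.
Applying Lemma~\ref{lem:noise} to all blocks with one fixed $q$ shows $\sum_I\Lambda(K_I)\leq O(R^*)+o(W)$.
Call a block \emph{good} if
\[
\nrm{K_I}_F^2\leq B,\qquad\Lambda(K_I)\leq B,\qquad\omega(K_I)\leq\omega_0,\qquad\sum_{t\in I}\tau_t(jL)\leq\gamma\delta^2L ,
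\]
where $\omega_0$ comes from Lemma~\ref{lem:speed} with parameters $B$ and $\delta^2$.
By Markov's inequality we can fix $B$ and $j$ such that, for large $T$, at least $(1-\delta)W$ blocks are good.

Take the $(j+1)S$ good blocks of least gain, and let $\Lambda^*$ be the largest gain among them.
Some $S$ of them have indices in the same class modulo $j+1$.
Drop the earliest and call the other $S-1$ the \emph{transition blocks}.
Each forms a \emph{run} together with the $j$ blocks before it, and the runs are disjoint.
At least $(1-\delta-o(1))W$ blocks outside the runs have gain at least $\Lambda^*$.

\block{The source.}
For $x\in\{0,1\}$ fix a distribution $q^x$ that is admissible in Lemma~\ref{lem:noise} and favors $x$ as follows.
We require $q^x(x)\geq e^{-\delta^2/(j+1)}$ in the direct setting, and $q^x(x)\geq(1-\gamma)e^{-\delta^2/(j+1)}$ in the clamped setting.
In either setting, the redundancy of the letter $x$ with respect to $q^x$ is at least
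\begin{equation}\label{eq:letter}
\psi(1-p_t(x))-\frac{\delta^2}{j+1}.
\end{equation}
The PWS alternates between $q^0$ and $q^1$.
It changes once in each transition block, just after the step $s$ given by Lemma~\ref{lem:speed}.

\block{The input.}
Within a run, always output the letter that the current distribution favors.
Suppose that the transition is to $q^x$.
At a step $t>s$ of the transition block, the letter $1-x$ has weight at least $g_s(t)-\tau_t(jL)$.
This is also a lower bound on $1-p_t(x)$.
By \eqref{eq:letter}, Lemma~\ref{lem:speed} and the properties of $\psi$, the run has redundancy at least
\[
L\Bigl(\frac{Z_\gamma}{\Lambda^*+1+\sigma}-3\delta^2\Bigr).
\]
On each block outside the runs, use Lemma~\ref{lem:noise} with the current distribution.
On the remainder, draw independent letters from the current distribution, which has nonnegative expected redundancy.

With $\lambda:=\Lambda^*+1+\sigma$ we obtain, for large $T$,
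\begin{align*}
R^*&\geq(1-O(\delta))\Bigl[\frac{(N-1)W\lambda}2+\frac{SLZ_\gamma}\lambda\Bigr]-O(W)-3\delta^2SL\\
&\geq(1-O(\delta))\sqrt{2(N-1)Z_\gamma SLW}-O(\delta)\sqrt{ST}.
\end{align*}
Since $LW\sim T$ and $\delta$ is arbitrary, the proof is complete.
\end{proof}

\paragraph{Count Scaling.}
Consider a KT estimator that, after counting $x_t$, multiplies all letter counts by a factor $f_t\in[0,1]$.
The factors are arbitrary, but do not depend on the data.
This includes the discounted, halved and reset estimators tested in \cite{mattern17}.
Here no universality assumption is needed.

\begin{cor}\label{cor:scaling}
For fixed $N$, $S\to\infty$ and $S/T\to0$, every family of such estimators has $R(K,S)\geq(1-o(1))\,\pi\sqrt{(N-1)ST/3}$.
\end{cor}

\begin{proof}
It suffices to show that a subfamily with $R(K,S)=o(T)$ is universal.
Let $n_1=0$ and $n_{t+1}=f_t(n_t+1)$ be the total counts.
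Let $r_1=u$ and $r_{t+1}=(n_tr_t+e_{x_t})/(n_t+1)$ be the normalized counts.
The estimate is $p_t=(n_tr_t+\frac N2u)/(n_t+\frac N2)$.
So $\eta_t:=1/(n_t+1)\leq\tau_t(k)$ for all $k$, and Lemma~\ref{lem:tail} with $k=\lfloor T/S\rfloor$ gives $\sum_t\eta_t=o(T)$.

Now run the same weights on a binary sequence.
Then $|p_t-r_t|=O(\eta_t)$, and Lemma~\ref{lem:progress} with step size $\eta_t$ gives
\[
\ell_\gamma(p_t,x_t)-\ell_\gamma(q,x_t)\leq n_tD_q(r_t)-(n_t+1)D_q(r_{t+1})+O(\eta_t).
\]
Since $n_{t+1}\leq n_t+1$, the sum over $t$ is at most $O(\sum_t\eta_t)=o(T)$.
\end{proof}

\paragraph{Discussion.}
A rectangular window of width $1/\eta$ gives the newest letter the same weight as PS, and it forgets an old segment sooner.
This looks like an improvement.
Lemma~\ref{lem:speed} shows that any such improvement violates \eqref{eq:Q}.
The estimate can then be made to overshoot again and again, which costs linear redundancy in the clamped setting.
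Exponential decay is the fastest that avoids this.

\section{Conclusion}
\label{sec:conclusion}

We characterized the universal weightings as the limits of smoothing networks.
For $S\to\infty$ and $S/T\to0$, the simplest network, PS with a suitable share factor, has the least worst-case redundancy among them, including the leading constant.
In the clamped binary setting PS is optimal among all weightings.
This gives a worst-case counterpart to the good performance of PS observed in \cite{mattern17}.

Several questions remain open.
Theorem~\ref{thm:universal} gives no rate for the distance to a network.
Theorem~\ref{thm:optimal} does not show that PS is the only optimal weighting, and it does not cover bounded $S$.
Its part (b) is restricted to universal weightings.
A weighting that fails in the clamped setting might have a smaller constant in the direct setting, and we have not determined that constant.
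Finally, our lower bounds do not apply to weights that depend on the data, which can do much better \cite{willems96,ptw13}.

\begin{thebibliography}{99}\footnotesize\setlength\itemsep{0pt}
\bibitem{baby19} D. Baby and Y.-X. Wang, ``Online forecasting of total-variation-bounded sequences,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{bw02} O. Bousquet and M. K. Warmuth, ``Tracking a small set of experts by mixing past posteriors,'' \emph{J. Mach. Learn. Res.}, vol. 3, 2002.
\bibitem{dms14} C. Dellacherie, S. Mart\'inez, and J. San Mart\'in, \emph{Inverse M-Matrices and Ultrametric Matrices}. Springer, 2014.
\bibitem{es12} G. Elek and B. Szegedy, ``A measure-theoretic approach to the theory of dense hypergraphs,'' \emph{Adv. Math.}, vol. 231, 2012.
\bibitem{gk70} I. C. Gohberg and M. G. Kre\u{\i}n, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
\bibitem{gowers10} W. T. Gowers, ``Decompositions, approximate structure, transference, and the Hahn--Banach theorem,'' \emph{Bull. London Math. Soc.}, vol. 42, 2010.
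\bibitem{gv20} A. Grigor'yan and I. Verbitsky, ``Pointwise estimates of solutions to nonlinear equations for nonlocal operators,'' \emph{Ann. Sc. Norm. Super. Pisa}, vol. 20, 2020.
\bibitem{hoeffding63} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{howard91} P. G. Howard and J. S. Vitter, ``Analysis of arithmetic coding for data compression,'' in \emph{Proc. Data Compression Conference}, 1991.
\bibitem{hunt57} G. A. Hunt, ``Markoff processes and potentials II,'' \emph{Illinois J. Math.}, vol. 1, 1957.
\bibitem{kv05} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, 2005.
\bibitem{kmm85} L. B. Klebanov, G. M. Maniya, and I. A. Melamed, ``A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables,'' \emph{Theory Probab. Appl.}, vol. 29, 1985.
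\bibitem{kt81} R. Krichevsky and V. Trofimov, ``The performance of universal encoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{loeb75} P. A. Loeb, ``Conversion from nonstandard to standard measure spaces and applications in probability theory,'' \emph{Trans. Amer. Math. Soc.}, vol. 211, 1975.
\bibitem{mattern15rfd} C. Mattern, ``On probability estimation via relative frequencies and discount,'' arXiv:1311.1723, 2013.
\bibitem{mattern15esp} C. Mattern, ``On probability estimation by exponential smoothing,'' arXiv:1501.01202, 2015.
\bibitem{mattern17} C. Mattern, ``Generalized probability smoothing,'' arXiv:1712.02151, 2017.
\bibitem{schneider24} J. Schneider and K. Vodrahalli, ``Online learning with bounded recall,'' in \emph{Proc. ICML}, 2024.
\bibitem{shamir99} G. I. Shamir and N. Merhav, ``Low-complexity sequential lossless coding for piecewise-stationary memoryless sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.
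\bibitem{svh04} F. W. Steutel and K. van Harn, \emph{Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.
\bibitem{ptw13} J. Veness, M. White, M. Bowling, and A. Gy\"orgy, ``Partition tree weighting,'' in \emph{Proc. Data Compression Conference}, 2013.
\bibitem{willems96} F. M. J. Willems, ``Coding for a binary independent piecewise-identically-distributed source,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{wb68} J. C. Willems and R. W. Brockett, ``Some new rearrangement inequalities having application in stability analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\bibitem{zapechelnyuk08} A. Zapechelnyuk, ``Better-reply dynamics with bounded recall,'' \emph{Math. Oper. Res.}, vol. 33, 2008.
\bibitem{zhang26} Y.-J. Zhang, Y.-X. Wang, P. Zhao, and K. Jamieson, ``Universal dynamic portfolios,'' arXiv:2609.34643, 2026.
\end{thebibliography}

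\end{document}
% Typesetting note: the preamble line "\newcommand\b@P{}" is stray; delete it before compiling.
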